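\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Qset}{\mathbb{Q}}
\newcommand{\Xset}{\mathbb{X}}
\newcommand{\Yset}{\mathbb{Y}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lset}{\mathcal{L}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\pscal}[2]{\langle #1,#2\rangle}

\title{A Convexity Proof of the Convergence of the Particle Block Online Expectation Maximization Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Particle Block Online Expectation Maximization algorithm fits a hidden Markov model to a data stream by running a particle smoother on blocks of growing length. Le Corff and Fort proved its almost sure convergence by combining $L_p$ bounds on the smoothing error with the theory of a companion paper. We give a short self-contained proof which needs no bound on the smoothing error. The particle E-step is the gradient of a random convex function. Asymptotically, this function lies below a deterministic one and touches it at the current parameter, so the two gradients agree. The convergence theorem and its averaged version follow, under a weaker moment condition on the importance weights. The rates of convergence are recovered in an appendix.
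\end{abstract}

\section{Introduction}

Maximum likelihood estimation in latent data models is commonly carried out with the Expectation Maximization (EM) algorithm \cite{DLR}. In a curved exponential family, an iteration computes the conditional mean of a sufficient statistic (E-step) and maps it to a new parameter (M-step). Every iteration reads all the data, which has motivated online versions: see \cite{CM} for independent observations, \cite{Cappe} for finite hidden Markov models (HMM), and \cite{DDSa} for general HMM, where Sequential Monte Carlo (SMC) methods are needed.

In \cite{LFa}, Le Corff and Fort introduced the Block Online EM algorithm, which performs one EM iteration on each of a sequence of growing blocks. In \cite{LF}, they computed the E-step with a particle smoother. Their main result, \cite[Theorem 4.3]{LF}, is that the resulting P-BOEM algorithm converges almost surely to the set of fixed points of a limiting EM map. Its proof has three layers. The first is an $L_p$ bound on the smoothing error, which extends \cite{DGMO,DL} and rests on a decomposition into a martingale and a second order remainder. The second, in \cite{LFa}, constructs smoothed expectations given a doubly infinite record and controls the exact E-step in $L_p$ at the random current parameter. The third, also in \cite{LFa}, shows that the limiting likelihood is a Lyapunov function and applies a stability theorem for perturbed iterations. Later work on backward smoothers, such as \cite{OW,DC}, also estimates the smoothing error directly. We know of no other proof of the theorem.

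In this paper, the three layers are replaced by one convexity argument. The exact E-step is the gradient of a convex log-partition function, which converges to a deterministic limit $\Lambda$. The particle E-step is the gradient of a second convex function, obtained by substituting unbiased random measures for the reference measure. By Markov's inequality, this second function is asymptotically below $\Lambda$. It touches $\Lambda$ at the current parameter, because the particle filter does not underestimate the likelihood by an exponential factor. The gradients must therefore agree. Convexity also gives uniformity in the parameter, and the Lyapunov property is the tangent inequality for $\Lambda$.

The contribution is this reduction; its ingredients are known. The unbiasedness of the unnormalized smoother, and the martingale behind it, are due to Del Moral, Doucet and Singh \cite[Section 5]{DDSb}. We write them in a product form close to that of \cite{Aitchison}. Telescoping the particle likelihood is standard, see \cite{BDD}, and so is the expression of the E-step as a gradient, see \cite{Sundberg}. Deducing a law of large numbers from the differentiability of a free energy is a classical device of statistical mechanics and large deviations, see \cite{Ellis}. To study $\Lambda$ we use approximate additivity, in the spirit of \cite{Leroux}, and the martingale method for contracting Markov chains, see \cite{KR}. The final level crossing argument is a version of those in \cite{Benaim,FM}.

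Section~\ref{sec:alg} recalls the algorithms. The results are stated in Section~\ref{sec:conv} and the convergence theorem is proved in Section~\ref{sec:proofs}. Appendix~\ref{app:range} checks that the limiting EM map is well defined. Appendix~\ref{app:rate}, which is not used elsewhere, proves the rates of \cite[Theorem 4.4]{LF}.

\section{The Particle Block Online EM algorithms}
\label{sec:alg}

\subsection{Notations and model assumptions}

Let $\Theta\subset\Rset^{d_\theta}$ be compact. The model has an initial distribution $\chi$ on a state space $\Xset$, transition densities $m_\theta(x,x')$ with respect to a finite measure $\lambda$, and observation densities $g_\theta(x,y)$, $y\in\Yset$. After rescaling, we may take $\lambda(\Xset)=1$. The observations $\bfY=\{Y_t\}_{t\in\mathbb Z}$ need not come from the model. Assumptions are numbered as in \cite{LF}.

\begin{itemize}
\item[\textbf{A1}]
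\begin{enumerate}[(a)]
\item For some continuous $\phi:\Theta\to\Rset$, $\psi:\Theta\to\Rset^d$ and $S:\Xset^2\times\Yset\to\Rset^d$,
\[
m_\theta(x,x')g_\theta(x',y)=\exp\{\phi(\theta)+\pscal{S(x,x',y)}{\psi(\theta)}\}.
\]
\item The convex hull of the range of $S$ lies in an open set $\Sset$.
\item For $s\in\Sset$, the function $\phi+\pscal{s}{\psi}$ has a unique maximizer $\bar\theta(s)$ on $\Theta$, and $\bar\theta$ is continuous.
\end{enumerate}
\end{itemize}

For integers $u\le v$ and $\eta\in\Rset^d$, set
\begin{align}
H_{u,v}(x_{u:v})&=\sum_{t=u+1}^v S(x_{t-1},x_t,Y_t),\nonumber\\
L_{u,v}(\eta)&=\log\int \rme^{\pscal{\eta}{H_{u,v}}}\,\chi(\rmd x_u)\lambda(\rmd x_{u+1})\cdots\lambda(\rmd x_v).\label{eq:L}
\end{align}
Under A3 below, $H_{u,v}$ is a.s.\ a bounded function, so $L_{u,v}$ is finite, smooth and convex. For $\eta=\psi(\theta)$, the measure integrated in \eqref{eq:L}, once normalized, is the smoothing distribution. Hence the normalized log-likelihood of $Y_{T+1:T+\tau}$ and the statistic computed by the exact E-step are
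\begin{equation}\label{eq:exact}
\ell^T_\tau(\theta)=\phi(\theta)+\frac1\tau L_{T,T+\tau}(\psi(\theta)),\qquad
\bar S^T_\tau(\theta)=\frac1\tau\nabla L_{T,T+\tau}(\psi(\theta)).
\end{equation}

\subsection{P-BOEM and its averaged version}

Fix positive integers $\tau_n$ and $N_n$, and let $T_n=\tau_1+\dots+\tau_n$, with $T_0=0$. The algorithm starts from $\theta_0\in\Theta$. Given $\theta_n$, it computes an approximation $\widetilde S_n$ of $\bar S^{T_n}_{\tau_{n+1}}(\theta_n)$ with $N_{n+1}$ particles. The P-BOEM and averaged P-BOEM sequences are
\[
\theta_{n+1}=\bar\theta(\widetilde S_n),\qquad
\widetilde\theta_n=\bar\theta(\widetilde\Sigma_n),\quad\text{where}\quad
\widetilde\Sigma_n=\frac1{T_n}\sum_{j=1}^n\tau_j\widetilde S_{j-1}.
\]

\subsection{The SMC approximation step}
\label{sec:smc}

When $n$ is fixed, we write $\theta,\tau,N,Y_t$ for $\theta_n,\tau_{n+1},N_{n+1},Y_{T_n+t}$, and put $\kappa_t(x,x')=m_\theta(x,x')g_\theta(x',Y_t)$. The filter uses proposal densities $q_t$ and adjustment multipliers $\upsilon_t$, which may depend on $n$, $\theta$ and $Y_t$. Its draws use auxiliary randomness independent of $\bfY$.

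Draw $\xi_0^1,\dots,\xi_0^N$ independently from $\chi$, and set $\omega_0^i=1$ and $A_0^i=0$. For $t=1,\dots,\tau$, draw $N$ conditionally independent pairs $(J_t^i,\xi_t^i)$ from the law on pairs $(j,x)$ proportional to $\omega_{t-1}^j\upsilon_t(\xi_{t-1}^j)q_t(\xi_{t-1}^j,x)\lambda(\rmd x)$, and set
\[
\omega_t^i=\frac{\kappa_t(\xi_{t-1}^{J_t^i},\xi_t^i)}{\upsilon_t(\xi_{t-1}^{J_t^i})\,q_t(\xi_{t-1}^{J_t^i},\xi_t^i)},\qquad
B_t(i,j)=\frac{\omega_{t-1}^j m_\theta(\xi_{t-1}^j,\xi_t^i)}{\sum_l\omega_{t-1}^l m_\theta(\xi_{t-1}^l,\xi_t^i)}.
\]
The statistic is computed forward in time by
\begin{equation}\label{eq:rec}
A_t^i=\sum_j B_t(i,j)\bigl\{A_{t-1}^j+S(\xi_{t-1}^j,\xi_t^i,Y_t)\bigr\},\qquad
\widetilde S_n=\frac{\sum_i\omega_\tau^iA_\tau^i}{\tau\sum_i\omega_\tau^i}.
\end{equation}
This is Algorithm 2 of \cite{LF}, with the final weights normalized as in Appendix B of that paper.

\section{Convergence of the Particle Block Online EM algorithms}
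\label{sec:conv}

\subsection{Assumptions}

Define $s_t=\sup_{x,x'}|S(x,x',Y_t)|$ and
\[
b_-(y)=\inf_\theta\int g_\theta(x,y)\lambda(\rmd x),\qquad
\omega_+(y)=\sup_{\theta,x,x',t,n}\frac{m_\theta(x,x')g_\theta(x',y)}{\upsilon_t(x)q_t(x,x')}.
\]
Let $\alpha(k)$ be the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $A\in\sigma(Y_t,t\le0)$ and $B\in\sigma(Y_t,t\ge k)$.

\begin{itemize}
\item[\textbf{A2}] $0<\sigma_-\le m_\theta(x,x')\le\sigma_+<\infty$ for all $\theta,x,x'$. Put $\rho=1-\sigma_-/\sigma_+$.
\item[\textbf{A3}] $\E[s_0^{\bar p}]<\infty$ for some $\bar p>2$.
\item[\textbf{A4}] $\bfY$ is stationary and $\alpha(k)$ decays geometrically.
\item[\textbf{A5}] $\tau_n=\lfloor cn^a\rfloor$, with $c>0$ and $a>1$.
\item[\textbf{A6}] $|\upsilon|_\infty=\sup_{t,n,x}\upsilon_t(x)<\infty$.
\item[\textbf{A7}] $\E[(\omega_+(Y_0)/b_-(Y_0))^r]<\infty$ for some $r>2$.
\item[\textbf{A8}] $N_n=\lfloor c'\tau_n^\delta\rfloor$, with $c'>0$ and $\delta\ge(a+1)/(2a)$.
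\end{itemize}

These conditions are implied by those of \cite[Theorem 4.3]{LF}. There, A4 concerns a mixing coefficient which dominates $\alpha$ and includes a further integrability condition. Moreover, A7 is required with $r=2\bar pp/(\bar p-p)$ for some $p\in(2,\bar p)$, an exponent larger than $4$.

\subsection{The limiting EM algorithm}

Let $\Lambda_n=\tau_{n+1}^{-1}L_{T_n,T_{n+1}}$.

\begin{proposition}\label{prop:limit}
Assume A1--A5. There is a deterministic convex function $\Lambda:\Rset^d\to\Rset$ with the following properties.
\begin{enumerate}[(i)]
\item Almost surely, $\Lambda_n\to\Lambda$ locally uniformly, and for each $T$, $\tau^{-1}L_{T,T+\tau}\to\Lambda$ locally uniformly as $\tau\to\infty$.
\item $\Lambda$ is differentiable at every point of $\psi(\Theta)$.
\item As $\tau\to\infty$, $\ell^T_\tau$ and $\bar S^T_\tau$ converge a.s.\ to the continuous functions
\[
\ell(\theta)=\phi(\theta)+\Lambda(\psi(\theta)),\qquad \bar S(\theta)=\nabla\Lambda(\psi(\theta)).
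\]
\end{enumerate}
\end{proposition}

By (iii), $\ell$ and $\bar S$ are the contrast function and the limiting statistic of \cite{LF}. As in that paper, set
\[
R(\theta)=\bar\theta(\bar S(\theta)),\qquad
\Lset=\{\theta\in\Theta:R(\theta)=\theta\},\qquad W=\exp(\ell).
\]
The definition of $R$ presupposes that $\bar S(\Theta)\subset\Sset$. This always holds, see Appendix~\ref{app:range}.

\subsection{The SMC approximation as a gradient}

The next statement contains everything we need about the particles.

\begin{proposition}\label{prop:smc}
Assume A1--A8 and let $\eta_n=\psi(\theta_n)$. There are random smooth convex functions $\widetilde\Lambda_n:\Rset^d\to\Rset$ such that, almost surely,
\begin{enumerate}[(i)]
\item $\widetilde S_n=\nabla\widetilde\Lambda_n(\eta_n)$ for all $n$;
\item $\limsup_n\{\widetilde\Lambda_n(z)-\Lambda_n(z)\}\le0$ for all $z\in\Qset^d$;
\item $\liminf_n\{\widetilde\Lambda_n(\eta_n)-\Lambda_n(\eta_n)\}\ge0$.
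\end{enumerate}
\end{proposition}

\subsection{Asymptotic behavior of the algorithms}

\begin{theorem}\label{th:main}
Assume A1--A8. The following holds almost surely.
\begin{enumerate}[(i)]
\item If $W(\Lset)$ has an empty interior, then $W(\theta_n)$ converges to a (random) limit $w_\star$, and the distance from $\theta_n$ to $\{\theta\in\Lset:W(\theta)=w_\star\}$ tends to $0$.
\item If $\theta_n\to\theta_\star$, then $\theta_\star\in\Lset$, $\widetilde\Sigma_n\to\bar S(\theta_\star)$ and $\widetilde\theta_n\to\theta_\star$.
\end{enumerate}
\end{theorem}

Part (i) contains \cite[Theorem 4.3]{LF}, and part (ii) is the accompanying result on the averaged algorithm. The proof uses A5 and A8 only through
\begin{equation}\label{eq:sum}
\sum_n\tau_n^{-1}<\infty,\qquad \sum_n\tau_nN_n^{-r}<\infty.
\end{equation}
The second series converges because its terms are $O(n^{a-r(a+1)/2})$ and $r>2$. The theorem thus holds for any schedule satisfying \eqref{eq:sum}.

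\section{Proofs}
\label{sec:proofs}

Besides the ergodic theorem and the Borel--Cantelli lemma, we use three textbook facts.
\begin{itemize}
\item \emph{Davydov's inequality} \cite[Corollary A.2]{HH}. If $U$ is a function of $(Y_t)_{t\le u}$ and $V$ is a function of $(Y_t)_{t\ge u+k}$, then $|\mathrm{Cov}(U,V)|\le8\alpha(k)^{1-2/\bar p}\|U\|_{\bar p}\|V\|_{\bar p}$.
\item \emph{Hoeffding's lemma} \cite{Hoeffding}. If $U$ takes values in an interval of length $l$, then $\E[\rme^{U-\E U}]\le\rme^{l^2/8}$.
\item Finite convex functions on $\Rset^d$ which have finite limits on $\Qset^d$ converge locally uniformly to a finite convex function \cite[Theorem 10.8]{Rockafellar}.
\end{itemize}

\subsection{A lemma on convex functions}

The lemma below is a one-sided form of the classical convergence of gradients of convex functions \cite[Theorem 24.5]{Rockafellar}.

\begin{lemma}\label{lem:touch}
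Let $f_n,f:\Rset^d\to\Rset$ be convex and differentiable at $\eta_n$ and $\eta$ respectively, where $\eta_n\to\eta$. If $\limsup_nf_n(z)\le f(z)$ for all $z\in\Qset^d$ and $\liminf_nf_n(\eta_n)\ge f(\eta)$, then $\nabla f_n(\eta_n)\to\nabla f(\eta)$.
\end{lemma}

\begin{proof}
Let $v_n=\nabla f_n(\eta_n)$. Since $\pscal{v_n}{z-\eta_n}\le f_n(z)-f_n(\eta_n)$,
\[
\limsup_n\pscal{v_n}{z-\eta_n}\le f(z)-f(\eta),\qquad z\in\Qset^d.
\]
If $|v_n|\to\infty$ along a subsequence, a limit point $e$ of $v_n/|v_n|$ along it satisfies $\pscal{e}{z-\eta}\le0$ for all $z\in\Qset^d$, which is impossible. So $(v_n)$ is bounded. Any limit point $v$ satisfies $\pscal{v}{z-\eta}\le f(z)-f(\eta)$ on $\Qset^d$, hence on $\Rset^d$, so $v=\nabla f(\eta)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}
\label{sec:proof:limit}

\emph{Proof of (i).} Fix $\eta\in\Qset^d$ and drop it from the notation. For $u\le v\le w$,
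\[
|L_{u,v}|\le|\eta|\sum_{t=u+1}^vs_t,\qquad
|L_{u,w}-L_{u,v}-L_{v,w}|\le2|\eta|s_{v+1}.
\]
For the second bound, delete the term $S(x_v,x_{v+1},Y_{v+1})$. This changes each of $L_{u,w}$ and $L_{v,w}$ by at most $|\eta|s_{v+1}$, and the integral defining $L_{u,w}$ then factorizes. Now fix $k\ge1$ and cut a window at the points $u_j=T+jk$, $j\le M=\lfloor\tau/k\rfloor$:
\[
\Bigl|L_{T,T+\tau}-\sum_{j=1}^ML_{u_{j-1},u_j}\Bigr|
\le2|\eta|\sum_{j=1}^Ms_{u_j+1}+|\eta|\sum_{t=u_M+1}^{T+\tau}s_t.
\]
By Davydov's inequality, the two sums over $j$ have variance $O(\tau)$, uniformly in $T$. The last sum has fewer than $k$ terms and is bounded in $L_2$. Divide the three sums by $\tau$ and take $(T,\tau)=(T_n,\tau_{n+1})$. By Chebyshev's inequality and $\sum_n\tau_n^{-1}<\infty$, they converge a.s.\ to $\E[L_{0,k}]/k$, $\E[s_0]/k$ and $0$. The same limits hold for fixed $T$ and $\tau\to\infty$ by the ergodic theorem, since $\bfY$ is mixing. In both cases, a.s.\ for every $k$,
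\[
\limsup\bigl|\tau^{-1}L_{T,T+\tau}-k^{-1}\E[L_{0,k}]\bigr|\le2|\eta|\,\E[s_0]/k.
\]
Hence $k^{-1}\E[L_{0,k}]$ is a Cauchy sequence, and $\tau^{-1}L_{T,T+\tau}$ converges a.s.\ to its limit $\Lambda(\eta)$. Convexity turns convergence on $\Qset^d$ into locally uniform convergence.

\medskip\noindent
\emph{Proof of (ii).} Let $\eta=\psi(\theta)$, and let $\pi$ be the smoothing distribution of $x_{0:\tau}$ under $\theta$. It is the law of a Markov chain whose kernels have the form
\begin{equation}\label{eq:doeblin}
\frac{m_\theta(x,x')\mu_t(\rmd x')}{\int m_\theta(x,\cdot)\,\rmd\mu_t}\ \ge\ (1-\rho)\mu_t(\rmd x'),
\end{equation}
where the probability $\mu_t$ does not depend on $x$. Each kernel therefore contracts the oscillation of a function by the factor $\rho$. So, for $z\in\Rset^d$, the oscillation in $x_t$ of $\pi(\pscal{z}{H_{0,\tau}}\mid x_{0:t})$ is at most $2|z|c_t$, where
\[
c_t=s_t+\sum_{j\ge0}\rho^js_{t+1+j}
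\]
is stationary and square integrable. Hoeffding's lemma, applied conditionally for $t=\tau,\dots,0$, gives
\[
L_{0,\tau}(\eta+z)-L_{0,\tau}(\eta)=\log\pi\bigl(\rme^{\pscal{z}{H_{0,\tau}}}\bigr)
\le\pscal{z}{\pi(H_{0,\tau})}+\frac{|z|^2}2\sum_{t=0}^\tau c_t^2.
\]
Add the same bound for $-z$, divide by $\tau$ and let $\tau\to\infty$:
\[
\Lambda(\eta+z)+\Lambda(\eta-z)-2\Lambda(\eta)\le|z|^2\,\E[c_0^2].
\]
For a subgradient $v$ of $\Lambda$ at $\eta$, the left-hand side is at least $\Lambda(\eta+z)-\Lambda(\eta)-\pscal vz\ge0$. Thus $\Lambda$ is differentiable at $\eta$.

\medskip\noindent
\emph{Proof of (iii).} The claims on $\ell$ follow from \eqref{eq:exact} and (i). Lemma~\ref{lem:touch} applied to the functions $\tau^{-1}L_{T,T+\tau}$ gives the convergence of $\bar S^T_\tau(\theta)$. Applied with $f_n=f=\Lambda$, it gives the continuity of $\bar S$. \qed

\subsection{Proof of Proposition~\ref{prop:smc}}
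\label{sec:proof:smc}

Fix $n$, use the notation of Section~\ref{sec:smc}, and let $H(x_{0:\tau})=\sum_{t=1}^\tau S(x_{t-1},x_t,Y_t)$. Let $\F_t$ be generated by the whole sequence $\bfY$, the draws of the earlier blocks, and the draws of this block up to time $t$. By A1 and A7, $\kappa_t$, $\upsilon_tq_t$ and the weights are positive. Define $\lambda_0=N^{-1}\sum_i\delta_{\xi_0^i}$ and, for $t\ge1$,
\[
f_t(x)=\frac{\sum_j\omega_{t-1}^j\kappa_t(\xi_{t-1}^j,x)}{\sum_j\omega_{t-1}^j\upsilon_t(\xi_{t-1}^j)},\qquad
\lambda_t=\frac1N\sum_i\frac{\omega_t^i}{f_t(\xi_t^i)}\,\delta_{\xi_t^i}.
\]
For any nonnegative $\F_{t-1}$-measurable function $h$, the sampling rule gives
\begin{equation}\label{eq:unbiased}
\E[\omega_t^ih(\xi_t^i)\mid\F_{t-1}]=\lambda(f_th),\quad\text{hence}\quad
\E[\lambda_t(h)\mid\F_{t-1}]=\lambda(h).
\end{equation}
Substitute these measures in \eqref{eq:L}, one coordinate at a time:
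\[
Z_t(z)=\int\rme^{\pscal zH}\prod_{u=0}^t\lambda_u(\rmd x_u)\prod_{u=t+1}^\tau\lambda(\rmd x_u),\qquad
\widetilde\Lambda_n=\frac1\tau\log Z_\tau.
\]
The function $\widetilde\Lambda_n$ is smooth and convex.

\medskip\noindent
\emph{Proof of (i).} The measure $\lambda_0(\rmd x_0)\prod_{u=1}^t\kappa_u(x_{u-1},x_u)\lambda_u(\rmd x_u)$ gives the path of particles with indices $i_0,\dots,i_t$ a mass proportional to
\begin{equation}\label{eq:path}
\prod_{u=1}^t\frac{\omega_u^{i_u}\,m_\theta(\xi_{u-1}^{i_{u-1}},\xi_u^{i_u})}{\sum_j\omega_{u-1}^jm_\theta(\xi_{u-1}^j,\xi_u^{i_u})}
=\omega_t^{i_t}\prod_{u=1}^tB_u(i_u,i_{u-1}).
\end{equation}
Since $\rme^{\pscal{\eta_n}H}$ is proportional to $\prod_{u=1}^\tau\kappa_u$, the gradient $\nabla\widetilde\Lambda_n(\eta_n)$ is the average of $H/\tau$ for the masses \eqref{eq:path} with $t=\tau$. Unrolling \eqref{eq:rec} shows that this average is $\widetilde S_n$.

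\medskip\noindent
\emph{Proof of (ii).} By \eqref{eq:unbiased}, $\E[Z_t(z)\mid\F_{t-1}]=Z_{t-1}(z)$ for $t\ge1$. As $\lambda_0$ has mean $\chi$, we get $\E[Z_\tau(z)\mid\bfY]=\rme^{\tau\Lambda_n(z)}$. Markov's inequality yields
\[
\PP\bigl(\widetilde\Lambda_n(z)\ge\Lambda_n(z)+\varepsilon\bigr)\le\rme^{-\varepsilon\tau_{n+1}},
\]
which is summable for every $\varepsilon>0$.

\medskip\noindent
\emph{Proof of (iii).} Write $Z_t$ for $Z_t(\eta_n)$, and let
\[
\beta_t(x_t)=\int\prod_{u=t+1}^\tau\kappa_u(x_{u-1},x_u)\lambda(\rmd x_u),\qquad\beta_\tau=1.
\]
By A2, $\sup\beta_t\le(\sigma_+/\sigma_-)\inf\beta_t$. In particular,
\begin{equation}\label{eq:Z0}
Z_0\,\rme^{-\tau\Lambda_n(\eta_n)}=\lambda_0(\beta_0)/\chi(\beta_0)\ge\sigma_-/\sigma_+.
\end{equation}
For $t\ge1$, integrate out all variables except $x_t$ in $Z_t$ and in $Z_{t-1}$. This leaves the same function of $x_t$ in both. It is proportional to $f_t\beta_t$, by \eqref{eq:path} at time $t-1$ and because the matrices $B_u$ are stochastic. Therefore
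\[
\frac{Z_t}{Z_{t-1}}=\frac{\lambda_t(f_t\beta_t)}{\lambda(f_t\beta_t)}=\frac1N\sum_iU_t^i,\qquad
U_t^i=\frac{\omega_t^i\beta_t(\xi_t^i)}{\lambda(f_t\beta_t)}.
\]
Given $\F_{t-1}$, the $U_t^i$ are i.i.d., with mean $1$ by \eqref{eq:unbiased}. Since $\lambda(f_t)\ge\sigma_-b_-(Y_t)/|\upsilon|_\infty$,
\[
0\le U_t^i\le K_t:=\frac{\sigma_+|\upsilon|_\infty}{\sigma_-^2}\,\frac{\omega_+(Y_t)}{b_-(Y_t)}.
\]
Their conditional second moment is thus at most $K_t$. From $\rme^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\E[\rme^{-\gamma U_t^i}\mid\F_{t-1}]\le\rme^{-\gamma+\gamma^2K_t/2}$ for $\gamma>0$. For $\varepsilon\in(0,1)$, Chernoff's bound with $\gamma=\varepsilon/K_t$ gives
\[
\PP(Z_t/Z_{t-1}\le1-\varepsilon\mid\F_{t-1})\le\rme^{-N\varepsilon^2/(2K_t)}\le C_{\varepsilon,r}(K_t/N)^r.
\]
By A7, the probability that this happens for some $t$ in the block is $O(\tau_{n+1}N_{n+1}^{-r})$, which is summable by \eqref{eq:sum}. Together with \eqref{eq:Z0}, this shows that a.s., for all large $n$,
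\[
\widetilde\Lambda_n(\eta_n)-\Lambda_n(\eta_n)\ge\log(1-\varepsilon)+\tau_{n+1}^{-1}\log(\sigma_-/\sigma_+).
\]
Let $\varepsilon\to0$ along a sequence. \qed

\subsection{Proof of Theorem~\ref{th:main}}

Work on the event of probability one given by Propositions~\ref{prop:limit} and~\ref{prop:smc}. Suppose that $\theta_n\to\theta$ along a subsequence. Along it, $\Lambda_n(\eta_n)\to\Lambda(\psi(\theta))$ by locally uniform convergence, so Lemma~\ref{lem:touch} applies to $\widetilde\Lambda_n$ and $\Lambda$. Hence, along the same subsequence,
\begin{equation}\label{eq:key}
\widetilde S_n\to\bar S(\theta)\qquad\text{and}\qquad\theta_{n+1}\to R(\theta).
\end{equation}
Part (ii) follows from \eqref{eq:key}, Ces\`aro's lemma and the continuity of $\bar\theta$.

For part (i), the tangent inequality for $\Lambda$ at $\psi(\theta)$ reads
\[
\ell(\theta')-\ell(\theta)\ge\phi(\theta')-\phi(\theta)+\pscal{\bar S(\theta)}{\psi(\theta')-\psi(\theta)}.
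\]
The right-hand side vanishes at $\theta'=\theta$ and has the unique maximizer $\theta'=R(\theta)$. Thus
\begin{equation}\label{eq:lyap}
W(R(\theta))\le W(\theta)\quad\Longrightarrow\quad\theta\in\Lset.
\end{equation}
Suppose that $\liminf_nW(\theta_n)<\limsup_nW(\theta_n)$, and choose $w\notin W(\Lset)$ strictly between the two. Then $W(\theta_n)\ge w>W(\theta_{n+1})$ for infinitely many $n$. Let $\theta$ be a limit point of $\theta_n$ along these indices. By \eqref{eq:key}, $W(\theta)\ge w\ge W(R(\theta))$. By \eqref{eq:lyap}, $\theta\in\Lset$, so $W(\theta)=w$, a contradiction.

Therefore $W(\theta_n)$ has a limit $w_\star$. By \eqref{eq:key}, every limit point $\theta$ of $(\theta_n)$ satisfies $W(R(\theta))=W(\theta)=w_\star$, and so lies in $\Lset$. Since $\Theta$ is compact, this proves (i). \qed

\appendix

\section{The limiting EM map is well defined}
\label{app:range}

Fix $\theta$. Let $\mu$ be the law of $(X,X',Y_{-1},Y_0)$ where, given $\bfY$, $X$ and $X'$ are independent with $\lambda$-densities proportional to $g_\theta(\cdot,Y_{-1})$ and $g_\theta(\cdot,Y_0)$. Given $\bfY$, draw $X_{0:\tau}$ from the smoothing distribution. For $2\le t\le\tau$, at most three factors $m_\theta$ involve $(x_{t-1},x_t)$. So the law of $(X_{t-1},X_t,Y_{t-1},Y_t)$ has a $\mu$-density bounded by $(\sigma_+/\sigma_-)^3$.

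As $\tau\to\infty$, the averages over $t$ of these densities have a weak limit point $h$ in $L_2(\mu)$, which is a probability density. The variables $\bar S^0_\tau(\theta)$ are bounded in $L_2$, so $\bar S(\theta)=\lim_\tau\E[\bar S^0_\tau(\theta)]=\int Sh\,\rmd\mu$. The mean of an integrable vector with values in a convex subset of $\Rset^d$ belongs to that subset, by a separating hyperplane and induction on the dimension. Hence $\bar S(\theta)\in\Sset$.

\section{Rate of convergence}
\label{app:rate}

The rates need an additional assumption and quantitative estimates. Here we follow the usual route \cite{DGMO,DL,LF,LFa}, which the notation of Section~\ref{sec:proof:smc} shortens. Fix $\theta_\star\in\Lset$ and let $S_\star=\bar S(\theta_\star)$.

\begin{itemize}
\item[\textbf{A9}] $\bar S$ and $\bar\theta$ are twice continuously differentiable, and the Jacobian $\Gamma$ of $G=\bar S\circ\bar\theta$ at $S_\star$ has spectral radius less than $1$.
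\end{itemize}

\begin{theorem}[{\cite[Theorem 4.4]{LF}}]
Assume A1--A9, with $r=2\bar pp/(\bar p-p)$ for some $p\in(2,\bar p)$. On the event $\{\theta_n\to\theta_\star\}$,
\[
|\theta_n-\theta_\star|\le\Xi V_n,\qquad|\widetilde\theta_n-\theta_\star|\le\Xi\widetilde V_n,
\]
where $\Xi$ is a.s.\ finite, $\|V_n\|_p=O(\tau_n^{-1/2})$ and $\|\widetilde V_n\|_{p/2}=O(T_n^{-1/2})$.
\end{theorem}

\begin{proof}
We use Burkholder's inequality \cite[Theorem 2.10]{HH} in the form $\|\sum_iD_i\|_q^2\le C_q\sum_i\|D_i\|_q^2$, valid for martingale differences and $q\ge2$. Note also that any path law with density proportional to $\prod_t\kappa_t$ with respect to a product measure is Markov. As in \eqref{eq:doeblin}, its forward and backward kernels contract oscillations by $\rho$.

\medskip\noindent
\emph{Step 1: the particle error.} In Section~\ref{sec:proof:smc}, let $\pi_t$ be the normalized measure defining $Z_t(\eta_n)$, and let $\pi_{-1}$ be the exact smoothing distribution. Put $U_0^i=\beta_0(\xi_0^i)/\chi(\beta_0)$ and $K_0=\sigma_+/\sigma_-$. The laws $\pi_t$ and $\pi_{t-1}$ have the same conditional law given $x_t$. So, with $h_t(x)=\pi_{t-1}(H\mid x_t=x)-\pi_{t-1}(H)$,
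\[
\pi_t(H)-\pi_{t-1}(H)=\frac{D_t}{M_t},\qquad
D_t=\frac1N\sum_iU_t^ih_t(\xi_t^i),\quad M_t=\frac1N\sum_iU_t^i.
\]
By contraction, $|h_t|$, and hence $|D_t/M_t|$, is at most $c_t'=2\sum_{j\ge0}\rho^j(s_{t-j}+s_{t+1+j})$. Given $\F_{t-1}$, both $D_t$ and $1-M_t$ are averages of $N$ centered i.i.d.\ variables. Their conditional $L_{2p}$ norms are at most $CK_tc_t'/\sqrt N$ and $CK_t/\sqrt N$. Moreover, $K_t\ge1$, and $\|K_t^2c_t'\|_p\le\|K_t\|_r^2\|c_t'\|_{\bar p}\le C$ by H\"older's inequality. Since
\[
D_t/M_t=D_t+(1-M_t)D_t+(1-M_t)^2D_t/M_t,
\]
we obtain $\|D_t\|_p\le C/\sqrt N$ and $\|D_t/M_t-D_t\|_p\le C/N$. Sum over $0\le t\le\tau$, apply Burkholder's inequality to $\sum_tD_t$, and use A5 and A8:
\begin{equation}\label{eq:particle}
\tau\,\bigl\|\widetilde S_n-\bar S^{T_n}_\tau(\theta_n)\bigr\|_p
\le C\bigl(\sqrt{\tau/N}+\tau/N\bigr)=O(n^{(a-1)/2}).
\end{equation}

\medskip\noindent
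\emph{Step 2: the sampling error.} We return to absolute time. For $u<t\le v$, let $F_t^{u,v}(\eta)$ be the mean of $S(x_{t-1},x_t,Y_t)$ under the normalized measure in \eqref{eq:L}. For $\eta\in\psi(\Theta)$, two windows containing $[t-1-k,t+k]$ give values within $4\rho^ks_t$ of each other. Indeed, moving the left end does not change the forward kernels after time $t-1-k$, and moving the right end does not change the backward kernels before time $t+k$. Hence $F_t^{u,v}$ has a stationary limit $F_t$ on $\psi(\Theta)$, and
\begin{equation}\label{eq:boundary}
\Bigl\|\sup_\theta\Bigl|\tau\bar S^T_\tau(\theta)-\sum_{t=T+1}^{T+\tau}F_t(\psi(\theta))\Bigr|\Bigr\|_p\le C.
\end{equation}
In particular, $\E[F_t(\psi(\theta))]=\bar S(\theta)$.

For $T_n<t\le T_{n+1}$, set $\zeta_t=F_t(\eta_n)-\bar S(\theta_n)$. Let $\G_u$ be generated by $(Y_v)_{v\le u}$ and the $\theta_j$ with $T_j\le u$. For a function of $\bfY$, conditioning on $\G_u$ is the same as conditioning on $(Y_v)_{v\le u}$. We claim that, for some $\gamma<1$,
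\begin{equation}\label{eq:mixingale}
\begin{aligned}
\|\zeta_t-\E[\zeta_t\mid\G_{t+k}]\|_p&\le C\gamma^k&&(k\ge0),\\
\|\E[\zeta_t\mid\G_{t-k}]\|_p&\le C\gamma^k&&(0\le k\le t-T_n).
\end{aligned}
\end{equation}
The first bound follows from the window estimate. For the second, replace $F_t$ by $F=F_t^{t-1-j,t+j}$, where $j=\lfloor k/2\rfloor$. The Jacobian of $F$ is a covariance, so $F$ has the Lipschitz constant $s_t\sum_{|u-t|\le j}s_u$, whose mean is $O(k+1)$. For fixed $\eta$, each coordinate of $\E[F(\eta)\mid\G_{t-k}]-\E[F(\eta)]$ has $L_1$ norm at most $C\alpha(j)^{1-2/\bar p}$, by Davydov's inequality with $U$ equal to its sign. Rounding the $\G_{t-k}$-measurable point $\eta_n$ to an $\varepsilon$-net of $\psi(\Theta)$ gives
\[
\|\E[\zeta_t\mid\G_{t-k}]\|_1\le C\bigl\{\rho^j+(k+1)\varepsilon+\varepsilon^{-d}\alpha(j)^{1-2/\bar p}\bigr\}.
\]
This decays geometrically if $\varepsilon=\rme^{-bk}$ with $b>0$ small. Interpolation with $\|\zeta_t\|_{\bar p}\le C$ proves the claim.

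Following \cite{McLeish}, write
\[
\zeta_t=\E[\zeta_t\mid\G_{T_n}]+\sum_{k\in\mathbb Z}\mathbf 1_{\{t+k>T_n\}}\bigl(\E[\zeta_t\mid\G_{t+k}]-\E[\zeta_t\mid\G_{t+k-1}]\bigr).
\]
By \eqref{eq:mixingale}, the first terms contribute $O(1)$ per block in $L_p$. For fixed $k$, the terms of the series are martingale differences in $t$, with $L_p$ norm $O(\gamma^{|k|})$. So the sum of the $\zeta_t$ over $l$ consecutive blocks of total length $M$ has $L_p$ norm $O(l+\sqrt M)$. Let $\epsilon_n=\widetilde S_{n-1}-\bar S(\theta_{n-1})$. As $\sqrt{T_n}$ is of order $n^{(a+1)/2}$, combining this bound with \eqref{eq:particle} and \eqref{eq:boundary} yields
\begin{equation}\label{eq:noise}
\|\epsilon_n\|_p=O(\tau_n^{-1/2}),\qquad\Bigl\|\sum_{j=1}^n\tau_j\epsilon_j\Bigr\|_p=O(T_n^{1/2}).
\end{equation}

\medskip\noindent
\emph{Step 3: linearization}, as in \cite{PJ}. Work on $\{\theta_n\to\theta_\star\}$, and let $\Xi$ denote an a.s.\ finite variable which may change from line to line. By \eqref{eq:key}, $e_n=\widetilde S_{n-1}-S_\star$ tends to $0$, and for $n\ge2$,
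\[
e_n=G(S_\star+e_{n-1})-G(S_\star)+\epsilon_n=\Gamma e_{n-1}+\epsilon_n+\Delta_n,\qquad|\Delta_n|\le\Xi|e_{n-1}|^2.
\]
Choose a norm in which $\Gamma$ has operator norm less than some $\gamma_0<1$. Eventually $|e_n|\le\gamma_0|e_{n-1}|+|\epsilon_n|$, so
\[
|e_n|\le\Xi V_n,\qquad V_n=\gamma_0^n+\sum_{j=1}^n\gamma_0^{n-j}|\epsilon_j|,
\]
and $\|V_n\|_p=O(\tau_n^{-1/2})$ by \eqref{eq:noise} and A5. Next, $T_n(\widetilde\Sigma_n-S_\star)=\sum_{j=1}^n\tau_je_j$, and summation by parts gives
\[
(I-\Gamma)\sum_{j=1}^n\tau_je_j=\tau_1e_1+\Gamma\Bigl(\sum_{j=1}^{n-1}(\tau_{j+1}-\tau_j)e_j-\tau_ne_n\Bigr)+\sum_{j=2}^n\tau_j(\epsilon_j+\Delta_j).
\]
Since $I-\Gamma$ is invertible, $|\widetilde\Sigma_n-S_\star|\le\Xi\widetilde V_n$, where
\[
T_n\widetilde V_n=1+\sum_{j=1}^{n-1}(\tau_{j+1}-\tau_j)V_j+\tau_nV_n+\Bigl|\sum_{j=2}^n\tau_j\epsilon_j\Bigr|+\sum_{j=2}^n\tau_jV_{j-1}^2.
\]
The right-hand side has $L_{p/2}$ norm $O(\sqrt{\tau_n}+\sqrt{T_n}+n)=O(\sqrt{T_n})$. Finally, $\bar\theta$ is Lipschitz near $S_\star$ and $\bar\theta(S_\star)=\theta_\star$, which transfers both bounds to $\theta_n$ and $\widetilde\theta_n$.
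\end{proof}

\end{document}
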